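\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\Sym}{\mathbb S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\dai}{d_{\mathrm{AI}}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Xc}{\mathcal X}
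\newcommand{\Zc}{\mathcal Z}
\newcommand{\meet}{\operatorname{meet}}

\title{The Price of Staying on a Stratum:\\
Sharp Detour Constants for Low-Rank Completions,\\
Invisible Fibers, and Gaussian Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information channel \(P\mapsto A^\top PA\) singles out two kinds of subsets of the positive definite cone: its fibers, and the rank strata filled by nearest completions of a reference. Affine-invariant geodesics generally leave both. We ask how much longer a path must be if it is not allowed to leave. The worst-case ratio is exactly \(\sqrt2\), for every dimension, every nontrivial rank or channel, and every reference. For the affine-invariant Schatten-\(p\) metric it is exactly \(2^{1-1/p}\). In particular, a rank bound costs nothing in the trace norm. Both statements follow from a theorem for all unitarily invariant norms, proved by moving the two endpoints toward each other. In the Riemannian case an explicit gradient flow produces the path and converges at a dimension-free exponential rate. For a one-dimensional channel we determine the largest constrained distance for each prescribed relative spectrum. It follows that the Fisher--Rao distance between multivariate Gaussians never exceeds \(\sqrt2\) times the Calvo--Oller lower bound, and we obtain a closed-form upper bound attained at every spectrum. A flat limit improves the constant \(2\sqrt2\) of Kerner, Pedersen and Ruas for real symmetric determinantal varieties to the optimal \(\sqrt2\).
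\end{abstract}

\section{Introduction}

A preconditioner informed by a few gradients needs to differ from its reference in only a few directions. \citet{li2026} makes this precise in the affine-invariant Riemannian metric (AIRM) on the cone \(\SPD^d\) of positive definite matrices. A full-column-rank channel \(A\in\R^{d\times m}\) and a target \(R\in\SPD^m\) determine the \emph{invisible fiber}
\[
  \Fc_A(R)=\{P\in\SPD^d:A^\top PA=R\}.
\]
The fiber has a unique point nearest to a reference \(P_0\). As \((A,R)\) varies, these completions fill the set
\[
  \Zc_m(P_0)=\{P\in\SPD^d:\rank(P-P_0)\le m\}.
\]
On the stratum where the rank equals \(m\), Li computes the line element
\begin{equation}
  \fro{R^{-1/2}\dot RR^{-1/2}}^2+2\tr\bigl(K[R+R^{-1}-2I]K^\top\bigr),
  \label{eq:li}
\end{equation}
where \(A^\top P_0A=I\) and \(K\) is the velocity of the visible subspace.

Formula \eqref{eq:li} is infinitesimal. Its rotation weight vanishes at the boundary of the stratum and grows exponentially with the log-eigenvalues of \(R\), so it is not evident how far apart two completions are. The ambient geodesic does not answer this. Between two points of \(\Zc_m(P_0)\) it can pass through rank \(2m\), and between two points of a fiber it usually changes the visible target. This leads to a global question:

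\begin{quote}
How much extra length is needed to move between two geometries without ever exceeding their rank, or without ever changing what the channel sees?
\end{quote}

Write \(\dai^Z\) for the infimum of the AIRM lengths of paths inside \(Z\). For \(Z=\Zc_m(P_0)\), for each connected component of a rank stratum, and for \(Z=\Fc_A(R)\), we prove
\begin{equation}
  \dai(P,Q)\le\dai^Z(P,Q)\le\sqrt2\,\dai(P,Q),
  \qquad P,Q\in Z.
  \label{eq:intro}
\end{equation}
The constant is optimal for each of these sets when \(1\le m<d\).

The argument has three parts. The first is metric. We do not guess a path. Instead we show that any two distinct points can be moved toward each other efficiently, and let them meet. Moving only one of them by steepest descent can fail.

The second part is algebraic. All the sets above are defined by the inertia of a residual \(A^\top PA-R\). The directions forbidden at \(P\) are determined by the kernel of this residual, and the kernels at \(P\) and \(Q\) are orthogonal for the bilinear form \(Q-P\).

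The third part is spectral. The orthogonality concerns \(Q-P\), whereas distance concerns \(\log(P^{-1}Q)\). A monotonicity property of Ritz values transfers the first to the second without loss. In AIRM, the squared forbidden components at the two endpoints then add up to at most the squared distance.

\paragraph{Contributions.}
The first two items are the main results.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
  \item \emph{One bound for all norms.} In the affine-invariant Finsler metric of any unitarily invariant norm, the constrained distance is at most an explicit \emph{split gauge} of the relative spectrum (Theorem~\ref{thm:main}).
  \item \emph{Sharp constants.} The optimal Schatten-\(p\) constant is \(2^{1-1/p}\) on rank-bounded sets, on components of strata, and on fibers (Theorems~\ref{thm:strata} and~\ref{thm:fiber}). This identifies the metric completion of \eqref{eq:li}. It also gives the optimal constant for flat symmetric determinantal varieties (Corollary~\ref{cor:flat}).
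  \item \emph{An explicit path.} In AIRM, the two-endpoint gradient flow converges at rate \(e^{-t}\) and traces a path obeying \eqref{eq:intro} in any rank-bounded set or fiber (Theorem~\ref{thm:flow}).
  \item \emph{An exact extremal formula.} For one-dimensional channels we find the maximal fiber distance for every relative spectrum (Theorem~\ref{thm:exact}). This gives sharp bounds for the Gaussian Fisher--Rao distance (Corollary~\ref{cor:fr}).
\end{enumerate}

\paragraph{Scope.}
The reference is fixed, and a fiber is cut out by a single channel of arbitrary dimension. With many simultaneous channels no dimension-free constant exists (Example~\ref{ex:multi}). We assume no eigengap and no condition-number bound. Our results concern lengths of paths of preconditioners and make no claim about training loss.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:metric} states the descent principle. Section~\ref{sec:cells} applies it to the positive cone. Sections~\ref{sec:strata} and~\ref{sec:fibers} treat rank strata and fibers. Proofs are in the appendices.

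\section{Related Work}
\label{sec:related}

\paragraph{Completion geometry.}
The canonical completion, the rank stratification, and \eqref{eq:li} are Theorems 5.2, 6.1 and 6.2 of \citet{li2026}. That paper shows that completions with a fixed channel form a totally geodesic sheet, and that proper fibers have infinite ambient diameter. It does not compare intrinsic and ambient distance on strata or on fibers. For the Finsler metrics used here see \citet{bhatia2003}, and for standard facts on gauges and eigenvalues see \citet{bhatia1997}.

\paragraph{Inner and outer metrics on determinantal varieties.}
In flat matrix space, comparability of inner and outer distance is called Lipschitz normal embedding. \citet{katz2018} prove it for singular square matrices and for matrices of positive determinant. The closest result to ours is Theorem 4.1 of \citet{kerner2018}, which gives the Frobenius constant \(2\sqrt2\) for rectangular, symmetric and skew-symmetric matrices of bounded rank. Their Remark 4.2 obtains \(\sqrt2\) for rectangular matrices by using two segments, one preserving a row space and one a column space. That path does not preserve symmetry, but it is the flat prototype of our splitting of velocities. We also use, and reprove, their local connectivity lemma. Flat estimates do not transfer uniformly to AIRM, since comparing the two metrics costs a condition number. For a different geometry, the quotient metric on low-rank correlation matrices, \citet{bisson2026} bound the excess length at small distances by a dimension-free cubic term.

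\paragraph{The Gaussian Fisher--Rao distance.}
\citet{calvo1990} identify the normal family with the fiber of a one-dimensional channel and use the ambient distance as a lower bound. Upper bounds, exact special cases, and numerical schemes appear in \citet{strapasson2015}, \citet{pinele2020} and \citet{nielsen2023,nielsen2024}. The known formulas for equal covariances show that the ratio to the lower bound can approach \(\sqrt2\). We know of no published proof that it never exceeds this value. The same constant occurs in a different statement of \citet{nesterov2002}, who show that primal--dual central paths are \(\sqrt2\)-geodesics.

\paragraph{Descent and operator decompositions.}
Converting a slope bound into a distance bound is a classical use of the variational principle of \citet{ekeland1974}; see also \citet{aze2004}. Section~\ref{sec:metric} is a version of this argument for pairs of points, and we claim no novelty for the principle. One step of our splitting is the shorted-operator decomposition of \citet{anderson1975}. The new ingredient is the two-endpoint slope estimate of Proposition~\ref{prop:split}.

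\section{Metric Foundations of Two-Endpoint Descent}
\label{sec:metric}

Let \(\mathcal M\) be a connected smooth manifold with a continuously varying norm on its tangent spaces. Assume that closed balls for the induced distance are compact. Let \(\Xc\) be a family of smooth vector fields. An \emph{\(\Xc\)-arc} is a finite, possibly empty, concatenation of integral curves of members of \(\Xc\). Let \(Z\subset\mathcal M\) be a closed set that no \(\Xc\)-arc leaves.

\begin{theorem}[Two-endpoint descent]
\label{thm:descent}
Let \(\Phi:\mathcal M\times\mathcal M\to[0,\infty)\) be continuous, zero exactly on the diagonal, and \(C^1\) off the diagonal. Suppose that for all distinct \(P,Q\in Z\) there are \(\xi,\eta\in\Xc\) with
\begin{equation}
  D\Phi(P,Q)[\xi(P),\eta(Q)]+\norm{\xi(P)}+\norm{\eta(Q)}<0.
  \label{eq:descent}
\end{equation}
Then for all \(P,Q\in Z\) there are sequences \(P=P_1,P_2,\ldots\) and \(Q=Q_1,Q_2,\ldots\) with a common limit such that consecutive terms of each sequence are joined by \(\Xc\)-arcs, and all these arcs together have length at most \(\Phi(P,Q)\).
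\end{theorem}

The proof is in Appendix~\ref{app:metric}. The set \(Z\) may be singular, and the two points may lie on strata of different dimensions.

\section{Inertia Cells and the Split-Gauge Theorem}
\label{sec:cells}

A \emph{symmetric gauge} is a norm \(N\) on \(\R^d\) that is invariant under permutations and sign changes of coordinates. Applied to singular values, it defines a unitarily invariant matrix norm, also written \(N\). Give \(\SPD^d\) the tangent norm
\[
  \norm H_{P,N}=N(P^{-1/2}HP^{-1/2}).
\]
Let \(x(P,Q)\in\R^d\) list the logarithms of the eigenvalues of \(P^{-1}Q\) in decreasing order. We call it the \emph{relative spectrum}. Congruences and inversion are isometries, and the induced distance is \(d_N(P,Q)=N(x(P,Q))\) \citep{bhatia2003}.

For \(Z\subset\SPD^d\), let \(d_N^Z\) be the infimum of the lengths of Lipschitz paths in \(Z\). When \(N\) is the \(\ell_p\) norm we write \(d_p\) and \(d_p^Z\). Thus \(d_2=\dai\), and \(d_\infty\) is the Thompson metric. Closures are taken in \(\SPD^d\).

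\begin{definition}[Cells and split gauge]
Fix \(A\in\R^{d\times n}\) of full column rank and a symmetric matrix \(R\in\Sym^n\). Put
\[
  Y(P)=A^\top PA-R,\qquad K_P=A\ker Y(P).
\]
The \emph{cell} \(\Cc_{k,l}\) consists of those \(P\in\SPD^d\) for which \(Y(P)\) has exactly \(k\) positive and \(l\) negative eigenvalues. The cell containing \(P\) is \(\Cc(P)\). The \emph{split gauge} of \(N\) is the symmetric gauge
\[
  N^\sharp(x)=\max_{S\subset\{1,\ldots,d\}}\bigl\{N(x_S)+N(x_{S^c})\bigr\},
\]
where \(x_S\) is \(x\) with the coordinates outside \(S\) set to zero.
\end{definition}

For \(A=I\) and \(R=P_0\), the set \(\Zc_m(P_0)\) is the union of the cells with \(k+l\le m\), and it is closed. For a general channel, \(\Fc_A(R)\) is the closed cell \(\Cc_{0,0}\).

\begin{proposition}[Structure of cells]
\label{prop:cells}
The cells have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
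  \item Each cell is an embedded submanifold. A symmetric matrix is tangent to \(\Cc(P)\) at \(P\) if and only if its bilinear form vanishes on \(K_P\times K_P\).
  \item Every such tangent vector extends to a smooth vector field on \(\SPD^d\) whose local flow preserves all cells.
  \item If two sequences \(P_j,Q_j\) in one cell \(\Cc\) converge to the same point of \(\SPD^d\), then \(d_N^{\Cc}(P_j,Q_j)\to0\).
  \item For all \(P,Q\), one has \(u^\top(Q-P)v=0\) whenever \(u\in K_P\) and \(v\in K_Q\).
\end{enumerate}
\end{proposition}

Given \(P,Q\), put \(x=x(P,Q)\) and \(X=\diag(x)\). Choose an invertible \(L\) with \(P=LL^\top\) and \(Q=Le^XL^\top\), and set
\[
  \widetilde L=Le^{X/2},\qquad E=L^\top K_P,\qquad F=\widetilde L^\top K_Q.
\]
We describe velocities of the endpoints by symmetric matrices \(V_1,V_2\):
\begin{equation}
  \dot P=LV_1L^\top,\qquad \dot Q=-\widetilde LV_2\widetilde L^\top.
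  \label{eq:velocities}
\end{equation}
The speeds are \(N(V_1)\) and \(N(V_2)\). Write \(\Pi_W\) for orthogonal projection onto a subspace \(W\). The velocities are tangent to the cells exactly when \(\Pi_EV_1\Pi_E=0\) and \(\Pi_FV_2\Pi_F=0\). We then call \((V_1,V_2)\) \emph{admissible}. In these coordinates, part (iv) reads
\begin{equation}
  \Delta F\subset E^\perp,\qquad \Delta=(e^X-I)e^{-X/2}=2\sinh(X/2).
  \label{eq:secant}
\end{equation}

Let \(U\) be a diagonal matrix of signs \(\pm1\) with \(X=U|X|\). Call a matrix \(J\) \emph{aligned with \(X\)} if \(J=U\diag(g)\), where
\begin{equation}
  g_i\ge0,\qquad x_i=0\Rightarrow g_i=0,\qquad (g_i-g_j)(|x_i|-|x_j|)\ge0
  \quad\text{for all }i,j.
  \label{eq:aligned}
\end{equation}
For a vector \(y\), let \(y_1^*\ge y_2^*\ge\cdots\) be the moduli of its entries, followed by zeros.

\begin{proposition}[Two-endpoint slope estimate]
\label{prop:split}
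Let \(E,F\) satisfy \eqref{eq:secant}, and let \(J=U\diag(g)\) be aligned with \(X\).
\begin{enumerate}[label=(\roman*),leftmargin=*]
  \item There is an admissible pair such that, for every symmetric gauge \(N\),
  \[
    \tr J(V_1+V_2)\ge\tr JX,\qquad N(V_1)+N(V_2)\le N^\sharp(x).
  \]
  \item The forbidden components of \(J\) satisfy
  \[
    \fro{\Pi_EJ\Pi_E}^2+\fro{\Pi_FJ\Pi_F}^2\le\sum_{i\le\dim E+\dim F}(g_i^*)^2.
  \]
\end{enumerate}
\end{proposition}

Define the \emph{meeting cost} \(\meet_N(P,Q)\) as the infimum of the total length of two paths with a common final point, one running from \(P\) inside \(\overline{\Cc(P)}\) and the other from \(Q\) inside \(\overline{\Cc(Q)}\). Along these paths neither residual ever has more positive or more negative eigenvalues than it had initially.

\begin{theorem}[Split-gauge theorem]
\label{thm:main}
The following hold for every \((A,R)\) and every symmetric gauge \(N\).
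\begin{enumerate}[label=(\Alph*),leftmargin=*]
  \item \emph{Meeting.} For all \(P,Q\in\SPD^d\), one has \(\meet_N(P,Q)\le N^\sharp(x(P,Q))\).
  \item \emph{Constrained distance.} If \(Z\) is a single cell or a closed union of cells, then for \(P,Q\in Z\),
  \begin{equation}
    \boxed{N(x(P,Q))\le d_N^Z(P,Q)\le N^\sharp(x(P,Q)).}
  \end{equation}
  In particular, \(d_p^Z\le2^{1-1/p}d_p\) for \(1\le p\le\infty\).
  \item \emph{Optimality of the gauge.} For \(A=R=I\), every nonnegative decreasing vector is the relative spectrum of a pair attaining equality in (A).
\end{enumerate}
\end{theorem}

For closed \(Z\), the infimum defining \(d_N^Z\) is attained by the Arzel\`a--Ascoli theorem. In AIRM, a path obeying the factor \(\sqrt2\) is also given by a differential equation.

\begin{theorem}[Explicit meeting flow]
\label{thm:flow}
The negative gradient of \(\frac12\dai^2\) on \(\Cc(P)\times\Cc(Q)\) is \eqref{eq:velocities} with
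\[
  V_1=X-\Pi_EX\Pi_E,\qquad V_2=X-\Pi_FX\Pi_F,
\]
and it satisfies
\begin{equation}
  \boxed{\fro{V_1}^2+\fro{V_2}^2\ge\dai(P,Q)^2.}
  \label{eq:pl}
\end{equation}
Follow this flow from \((P,Q)\), restarting in the new cells whenever a residual loses rank. There are at most \(\rank Y(P)+\rank Y(Q)\) restarts, and
\[
  \dai(P(t),Q(t))\le e^{-t}\dai(P,Q)\qquad\text{for all }t\ge0.
\]
The two trajectories have a common limit and total length at most \(\sqrt2\,\dai(P,Q)\).
\end{theorem}

\begin{remark}[Why both endpoints move]
Take \(A=R=I_2\), \(P=\diag(e^s,1)\) with \(s>0\), and \(Q=\diag(1,e)\). These points lie in the same cell. If \(Q\) is frozen, the flow for \(P\) is \(\dot s=-s\). It converges to the reference \(I_2\) instead of \(Q\).
\end{remark}

The proofs for this section are in Appendix~\ref{app:cells}.

\section{Global Geometry of the Rank Strata}
\label{sec:strata}

Take \(A=I\) and \(R=P_0\). The cells with \(k+l=m\) are open in the rank-\(m\) stratum and are connected by Theorem~\ref{thm:main}. They are therefore its connected components. On each of them, \(\dai^{\Cc_{k,l}}\) is the Riemannian distance of the line element \eqref{eq:li}.

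\begin{theorem}[Exact price of a rank constraint]
\label{thm:strata}
Let \(1\le m<d\) and \(1\le p\le\infty\). Let \(Z\) be \(\Zc_m(P_0)\) or a cell \(\Cc_{k,l}\) with \(k+l=m\). Then
\begin{equation}
  \boxed{\sup_{P\ne Q\in Z}\frac{d_p^Z(P,Q)}{d_p(P,Q)}=2^{1-1/p}.}
  \label{eq:sharp}
\end{equation}
For \(Z=\Zc_m(P_0)\), the supremum is attained at every positive value of \(d_p(P,Q)\). For a cell, the identity extends to a bi-Lipschitz homeomorphism from the metric completion of \((\Cc_{k,l},d_p^{\Cc_{k,l}})\) onto \((\overline{\Cc_{k,l}},d_p)\).
\end{theorem}

At \(p=1\), any two points of \(\Zc_m(P_0)\) are joined inside that set by a path that is shortest in the whole cone.

\begin{example}[Rank one]
Let \(P_0=I\) and \(P=I+(e^s-1)uu^\top\), with \(s>0\) and \(u\) a unit vector. Then \eqref{eq:li} becomes \(\dot s^2+8\sinh^2(s/2)\norm{\dot u}^2\). When \(u\) moves along a great circle, this is the polar form of the metric of curvature \(-1/4\), with angles multiplied by \(\sqrt2\). For two completions of log-size \(s\) with orthogonal directions, the constrained distance \(D\) therefore satisfies
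\[
  \sinh(D/4)=\sinh(s/2)\sin\bigl(\pi/(2\sqrt2)\bigr).
\]
Thus \(D=2s-O(1)\), while the ambient distance is \(\sqrt2\,s\). The shortest constrained path shrinks the mode to bounded size, does most of its turning there, and grows the mode again.
\end{example}

Rescaling near the reference gives the flat case.

\begin{corollary}[Symmetric determinantal varieties]
\label{cor:flat}
Measure length in \(\Sym^d\) by a fixed unitarily invariant norm \(N\). Let \(Z\) consist of the matrices of rank at most \(m\), or of the matrices of one fixed inertia. The inner distance between \(Y_1,Y_2\in Z\) is at most \(N^\sharp(Y_2-Y_1)\). For rank at most \(m\), with \(1\le m<d\), the optimal Schatten-\(p\) constant is \(2^{1-1/p}\).
\end{corollary}

The proofs are in Appendix~\ref{app:strata}.

\section{Invisible Fibers and the Fisher--Rao Distance}
\label{sec:fibers}

Now let \(\Fc=\Fc_A(R)\), where \(A\in\R^{d\times m}\), \(R\in\SPD^m\) and \(1\le m<d\). The worst-case constant is the same as on the strata. In addition, the excess is controlled by only \(2m\) modes of the relative spectrum.

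\begin{theorem}[Exact price of invisible motion]
\label{thm:fiber}
Identity \eqref{eq:sharp} holds for \(Z=\Fc\) and all \(1\le p\le\infty\). Moreover, for \(P,Q\in\Fc\) and \(x=x(P,Q)\),
\begin{equation}
  \boxed{\dai^{\Fc}(P,Q)^2\le\dai(P,Q)^2+\sum_{i\le2m}(x_i^*)^2.}
  \label{eq:2m}
\end{equation}
\end{theorem}

Invisible motion is therefore almost free, in relative terms, when the change is spread over many more than \(m\) modes.

For \(m=1\) the extremal problem can be solved separately for each spectrum. The relative spectrum of two points in one fiber satisfies \(x_1\ge0\ge x_d\), since \(Q-P\) cannot be definite. For \(a,b\ge0\), define \(\rho(a,b)\ge0\) by
\begin{equation}
  \cosh\frac{\rho(a,b)}2=\cosh\frac a2\,\cosh\frac b2.
  \label{eq:rho}
\end{equation}
This is the hypotenuse of a right triangle with legs \(a,b\) in the plane of curvature \(-1/4\).

\begin{theorem}[Extremal fiber distance for a prescribed spectrum]
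\label{thm:exact}
Let \(m=1\), and let \(x_1\ge\cdots\ge x_d\) satisfy \(x_1\ge0\ge x_d\). Then
\begin{equation}
  \boxed{\max_{\substack{P,Q\in\Fc\\x(P,Q)=x}}\dai^{\Fc}(P,Q)^2
  =\rho(x_1,-x_d)^2+\sum_{i=2}^{d-1}x_i^2.}
  \label{eq:exact}
\end{equation}
\end{theorem}

Following \citet{calvo1990}, represent the Gaussian law with mean \(\mu\in\R^{d-1}\) and covariance \(\Sigma\) by
\[
  P(\mu,\Sigma)=\begin{pmatrix}1&\mu^\top\\\mu&\Sigma+\mu\mu^\top\end{pmatrix}.
\]
These matrices form the fiber \(\{P_{11}=1\}\). The Fisher line element \(\dot\mu^\top\Sigma^{-1}\dot\mu+\frac12\tr[(\Sigma^{-1}\dot\Sigma)^2]\) is half the AIRM line element of that fiber. Hence the Fisher--Rao distance is \(d_{\mathrm{FR}}=\dai^{\Fc}/\sqrt2\), and the Calvo--Oller bound is \(d_{\mathrm{CO}}=\dai/\sqrt2\).

\begin{corollary}[Sharp Fisher--Rao bounds]
\label{cor:fr}
For any two nondegenerate Gaussians, with \(x\) the relative spectrum of their matrices,
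\begin{equation}
  \boxed{d_{\mathrm{CO}}\le d_{\mathrm{FR}}
  \le\Bigl(\tfrac12\rho(x_1,-x_d)^2+\tfrac12\sum_{i=2}^{d-1}x_i^2\Bigr)^{1/2}
  \le\sqrt2\,d_{\mathrm{CO}}.}
\end{equation}
The middle inequality is attained at every possible spectrum. The factor \(\sqrt2\) is optimal in every dimension.
\end{corollary}

The upper bound uses the same eigenvalues as the lower bound. By optimality it is at least as good as every other upper bound depending only on \(x\). One of these is the square root of the Jeffreys divergence, \((\sum_i(\cosh x_i-1))^{1/2}\) \citep{nielsen2023}. For example, take means \((0,0)\) and \((1,1)\) and covariances \(\diag(1,0.1)\) and \(\diag(0.1,1)\). Then \(x=(t,0,-t)\) with \(\cosh t=10.55\). The corollary gives \(3.04<d_{\mathrm{FR}}<3.45\), whereas the Jeffreys bound is about \(4.37\).

A fiber is an affine slice of the cone, but this alone does not give a uniform constant.

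\begin{example}[Many simultaneous channels]
\label{ex:multi}
Let \(d=n+1\), \(y_i=\sqrt{n/i}\), and \(B=\diag(e^{y_1},\ldots,e^{y_n},-\frac12)\). A quadratic form vanishing on the null cone of the nondegenerate indefinite form \(B\) is a multiple of \(B\). Hence finitely many constraints \(a^\top Pa=a^\top a\), each with \(a^\top Ba=0\), cut out the line \(\{I+tB\}\). A path in this line from \(I\) to \(I+B\) must cover the segment between them.

Put \(t=e^{-s}\) and \(h_n=\sum_{i\le n}1/i\). For \(0\le s\le y_i\), the logarithm of the \(i\)-th diagonal entry has speed at least \(1/2\). The length is therefore at least
\[
  \frac12\int_0^\infty\sqrt{\#\{i:y_i\ge s\}}\,ds
  =\frac12\sum_{i=1}^ny_i\bigl(\sqrt i-\sqrt{i-1}\bigr)\ge\frac{\sqrt n\,h_n}4.
\]
On the other hand, \(\dai(I,I+B)^2\le1+\sum_i(2y_i)^2\le5nh_n\). The ratio is at least \(\sqrt{h_n/80}\), which is unbounded.
\end{example}

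The remaining proofs are in Appendix~\ref{app:fibers}.

\section{Discussion}

\paragraph{Where the constant comes from.}
In the extremal pair for a rank bound, a mode below the reference must be removed before a mode above the reference can be created. Two motions that the ambient geodesic performs together must be performed in turn. The split gauge is the worst cost of dividing the modes into two groups that move in turn. Theorem~\ref{thm:main} shows that noncommutativity, rotating subspaces, and ill-conditioning never cost more than this.

\paragraph{Singular and smooth constraints.}
On \(\Zc_m(P_0)\) the worst ratio occurs at every scale, because different cells share boundary points. A fiber is smooth, so the ratio tends to one as the two points approach a fixed point. Our extremal pairs for fibers and for single cells are far apart.

\paragraph{Boundaries.}
For general gauges we prove optimality for the meeting cost. For individual strata and fibers we prove it for Schatten norms. The exact formula \eqref{eq:exact} is established only for \(m=1\). For \(2m\le d\), a natural candidate replaces each pair \(x_i^2+x_{d+1-i}^2\), \(i\le m\), by \(\rho(x_i,-x_{d+1-i})^2\); we have not proved this. The meeting flow need not trace a shortest constrained path, and we do not analyze its discretization.

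\section{Reproducibility and Ethics Statements}

\paragraph{Reproducibility.}
The appendices prove the theorems from standard matrix analysis, the minimax theorem, and elementary differential geometry. No proof relies on numerical computation.

\paragraph{Ethics and broader impact.}
The work is mathematical and uses no data. A short path of preconditioners is not by itself evidence that an optimizer performs well.

\appendix

\section{Proof of the Descent Principle}
\label{app:metric}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Call \((P',Q')\) \emph{affordable from} \((P,Q)\) if there are \(\Xc\)-arcs from \(P\) to \(P'\) and from \(Q\) to \(Q'\) of total length at most \(\Phi(P,Q)-\Phi(P',Q')\). This relation is reflexive and transitive. The pairs affordable from \((P,Q)\) form a bounded subset of \(Z\times Z\). Let \(c\) be the infimum of \(\Phi\) on this subset. By compactness there are affordable pairs \(z_j\) converging to some \(z\in Z\times Z\) with \(\Phi(z)=c\).

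Suppose \(c>0\), and choose \(\xi,\eta\) satisfying \eqref{eq:descent} at \(z\). The strict inequality persists on a neighborhood of \(z\). Let \(\varphi_t\) be the local flow of \((\xi,\eta)\). For some \(\tau>0\), the trajectories from \(z\), and from \(z_j\) for all large \(j\), stay in this neighborhood for \(0\le t\le\tau\). Integrating \eqref{eq:descent} shows that \(\varphi_\tau(z_j)\) is affordable and that
\[
  \Phi(\varphi_\tau(z_j))\longrightarrow\Phi(\varphi_\tau(z))<c.
\]
This is a contradiction, so \(c=0\).

We can therefore choose pairs \((P_j,Q_j)\), each affordable from the preceding one, with \(\Phi(P_j,Q_j)\to0\). The length bounds telescope to \(\Phi(P,Q)\). Both sequences are Cauchy, and their limits agree because \(\Phi\) vanishes only on the diagonal.
\end{proof}

\section{Proofs for Inertia Cells and the Split Gauge}
\label{app:cells}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
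Fix \(M\in\SPD^d\), and choose a basis of \(\R^n\) in which \(Y(M)=Y_0\oplus0\) with \(Y_0\) invertible. The affine map \(Y:\Sym^d\to\Sym^n\) is onto, so its blocks \(Y_{11},Y_{12},Y_{22}\) extend to affine coordinates on \(\Sym^d\). Near \(M\), replace \(Y_{22}\) by the Schur complement
\[
  S=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}.
\]
This gives a smooth chart. The inertia of \(Y\) is the sum of the inertias of \(Y_0\) and \(S\). Each cell is therefore locally defined by fixing the inertia of \(S\), with the other coordinates free.

(i) The cell of \(M\) is locally \(\{S=0\}\), and \(DS(M)[H]=(A^\top HA)_{22}\).

(ii) Let \(H\) be tangent at \(M\), and put \(h=A^\top HA\), so that \(h_{22}=0\). Define
\[
  A^+=(A^\top A)^{-1}A^\top,\qquad
  B=\begin{pmatrix}\frac12h_{11}Y_0^{-1}&0\\h_{21}Y_0^{-1}&0\end{pmatrix}.
\]
Then \(BY(M)+Y(M)B^\top=h\). The field
\[
  \xi(P)=H+(A^+)^\top\bigl(BY(P)+Y(P)B^\top-h\bigr)A^+
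\]
equals \(H\) at \(M\). Along its flow \(\dot Y=BY+YB^\top\), so \(Y(t)=e^{tB}Y(0)e^{tB^\top}\) has constant inertia.

(iii) This is essentially Lemma 3.3 of \citet{kerner2018}. Use the chart at the common limit \(M\). Let \(S,S'\) have the same inertia and Frobenius norm at most \(\delta\). Write \(S=ODO^\top\) and \(S'=O'D'O'^\top\), where \(O,O'\) are special orthogonal and \(D,D'\) are diagonal with decreasing entries. Move \(D\) linearly to \(D'\), and then move \(O\) to \(O'\) along a shortest path of rotations. This preserves inertia, stays in the ball of radius \(\delta\), and has length \(O(\delta)\). Move the other coordinates linearly. Near \(M\), chart length and \(N\)-length are comparable, which proves the claim.

(iv) Write \(u=Au'\) and \(v=Av'\), with \(Y(P)u'=0\) and \(Y(Q)v'=0\). Then
\[
  u^\top(Q-P)v=u'^\top\bigl(Y(Q)-Y(P)\bigr)v'=0.\qedhere
\]
\end{proof}

\begin{lemma}[Monotonicity of Ritz values]
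\label{lem:ritz}
Let \(G=\diag(g)\succeq0\) and \(D=\diag(\delta)\). Assume that \((g_i-g_j)(\delta_i^2-\delta_j^2)\ge0\) for all \(i,j\), and that \(\ker D\subset\ker G\). For a subspace \(W\), let \(\theta_1(W)\ge\theta_2(W)\ge\cdots\) be the eigenvalues of the compression of \(G\) to \(W\), followed by zeros. Then \(\theta_k(DW)\ge\theta_k(W)\) for all \(k\).
\end{lemma}

\begin{proof}
For every vector \(w\), Chebyshev's identity gives
\[
  \norm w^2\langle Dw,GDw\rangle-\norm{Dw}^2\langle w,Gw\rangle
  =\frac12\sum_{i,j}w_i^2w_j^2(g_i-g_j)(\delta_i^2-\delta_j^2)\ge0.
\]
We may assume \(\theta_k(W)>0\). Choose a \(k\)-dimensional subspace \(W'\subset W\) on which the Rayleigh quotient of \(G\) is at least \(\theta_k(W)\). Since \(\ker D\subset\ker G\), the map \(D\) is injective on \(W'\). By the display, the same Rayleigh bound holds on \(DW'\). The Courant--Fischer principle finishes the proof.
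\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Put \(G=\diag(g)\) and \(\Lambda=|X|\).

(i) Factor \(\Delta=UD\Lambda\), where
\[
  D=\diag\left(\frac{2\sinh(|x_i|/2)}{|x_i|}\right)
\]
and the quotient is \(1\) at zero. The entries of \(D\) are positive and increase with \(|x_i|\). By \eqref{eq:aligned}, Lemma~\ref{lem:ritz} applies to \(G\) and \(D\).

Let \(\Pi\) be the orthogonal projection onto \(\Lambda^{1/2}F\), and write
\[
  \Lambda=H_1+H_2,\qquad
  H_1=\Lambda^{1/2}\Pi\Lambda^{1/2},\qquad
  H_2=\Lambda^{1/2}(I-\Pi)\Lambda^{1/2}.
\]
Both summands are positive semidefinite. We have \(H_2F=0\), and the range of \(H_1\) lies in \(W=\Lambda F\).

The spaces \(W\) and \(DW\) have the same dimension. In each, choose an orthonormal eigenbasis of the compression of \(G\), ordered by decreasing eigenvalue. Let \(O\) be an orthogonal matrix carrying the first basis to the second. Lemma~\ref{lem:ritz} gives \(\langle Ow,GOw\rangle\ge\langle w,Gw\rangle\) for all \(w\in W\). Hence
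\begin{equation}
  \tr(GOH_1O^\top)\ge\tr(GH_1).
  \label{eq:gain}
\end{equation}

Define
\[
  T_1=UOH_1O^\top,\qquad T_2=UH_2,\qquad V_i=\tfrac12(T_i+T_i^\top).
\]
The range of \(T_1\) lies in \(UDW=\Delta F\subset E^\perp\), and \(T_2F=0\). Thus \((V_1,V_2)\) is admissible. Since \(JU=G\), inequality \eqref{eq:gain} yields
\[
  \tr J(V_1+V_2)=\tr(GOH_1O^\top)+\tr(GH_2)\ge\tr(G\Lambda)=\tr JX.
\]

It remains to bound the speeds. We have \(N(V_i)\le N(T_i)=N(H_i)\). The matrices \(H_1\) and \(H_2\) have the same eigenvalues as \(\Pi\Lambda\Pi\) and \((I-\Pi)\Lambda(I-\Pi)\), respectively. These act on complementary orthogonal subspaces. By the definition of \(N^\sharp\),
\[
  N(H_1)+N(H_2)\le N^\sharp\bigl(\Pi\Lambda\Pi+(I-\Pi)\Lambda(I-\Pi)\bigr).
\]
The matrix on the right is the average of \(\Lambda\) and its conjugate by the reflection \(2\Pi-I\). Its \(N^\sharp\)-norm is therefore at most \(N^\sharp(\Lambda)=N^\sharp(x)\).

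(ii) Lemma~\ref{lem:ritz}, applied to \(G^2\) and \(\Delta\), gives \(\tr(\Pi_FG^2)\le\tr(\Pi_{\Delta F}G^2)\). Since \(J^2=G^2\),
\[
  \fro{\Pi_EJ\Pi_E}^2+\fro{\Pi_FJ\Pi_F}^2
  \le\tr\bigl((\Pi_E+\Pi_F)G^2\bigr)
  \le\tr\bigl((\Pi_E+\Pi_{\Delta F})G^2\bigr).
\]
By \eqref{eq:secant}, \(\Pi_E+\Pi_{\Delta F}\) is an orthogonal projection of rank at most \(\dim E+\dim F\). Ky Fan's maximum principle gives the bound.
\end{proof}

\begin{lemma}[First variation]
\label{lem:variation}
Let \(f\) be a symmetric polynomial on \(\R^d\). Then \(f(x(P,Q))\) is smooth in \((P,Q)\), and its derivative along \eqref{eq:velocities} is
\[
  -\tr\bigl(\diag(\nabla f(x))(V_1+V_2)\bigr).
\]
\end{lemma}

\begin{proof}
Symmetric polynomials are polynomials in power sums. By the chain rule it suffices to treat \(\sum_ix_i^k=\tr[(\log P^{-1}Q)^k]\), which is smooth by the holomorphic functional calculus. Along the straight lines with velocities \eqref{eq:velocities}, the matrix \(P^{-1}Q\) is similar to
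\begin{equation}
  T(t)=(I+tV_1)^{-1/2}e^{X/2}(I-tV_2)e^{X/2}(I+tV_1)^{-1/2}.
  \label{eq:T}
\end{equation}
Here \(T(0)=e^X\) and \(T'(0)=-\frac12(V_1e^X+e^XV_1)-e^{X/2}V_2e^{X/2}\). The required derivative is
\[
  \tr\bigl(kX^{k-1}e^{-X}T'(0)\bigr)=-\tr\bigl(kX^{k-1}(V_1+V_2)\bigr).\qedhere
\]
\end{proof}

\begin{lemma}[From velocities to paths]
\label{lem:criterion}
Let \(N,\phi\) be symmetric gauges, and let \(Z\) be a closed union of cells. Suppose that for all distinct \(P,Q\in Z\) and every \(J\) aligned with \(X\), some admissible pair satisfies
\[
  \tr J(V_1+V_2)\ge\tr JX,\qquad N(V_1)+N(V_2)\le\phi(x).
\]
Then \(\meet_N(P,Q)\le\phi(x(P,Q))\) for all \(P,Q\in Z\). If \(P,Q\) lie in one cell \(\Cc\subset Z\), the same bound holds for \(d_N^{\Cc}(P,Q)\).
\end{lemma}

\begin{proof}
We first smooth \(\phi\). Let \(y\) be uniformly distributed in the unit ball of the dual norm. The symmetric gauges \((\mathbb E\langle x,y\rangle^{2k})^{1/(2k)}\) increase to \(\phi(x)\) as \(k\to\infty\). By Dini's theorem the convergence is uniform on the unit sphere. Given \(\varepsilon>0\), multiply one of these gauges, with \(k\) large, by \(1+\varepsilon\). We obtain a symmetric gauge \(\psi\) such that \(\psi^{2k}\) is a polynomial and
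\[
  \phi(x)<\psi(x)\le(1+\varepsilon)\phi(x)\qquad(x\ne0).
\]

For \(x\ne0\), put \(g=\nabla\psi(|x|)\). Since \(\psi\) is convex and even in each coordinate, \(g_i\ge0\), and \(g_i=0\) when \(x_i=0\). Evenness also gives \(J:=\diag(\nabla\psi(x))=U\diag(g)\). Monotonicity of \(\nabla\psi\), applied to \(|x|\) and the vector obtained by exchanging its entries \(i,j\), gives \((g_i-g_j)(|x_i|-|x_j|)\ge0\). Thus \(J\) is aligned with \(X\). Euler's identity gives \(\tr JX=\psi(x)\).

Set \(\Phi(P,Q)=\psi(x(P,Q))\). By Lemma~\ref{lem:variation}, \(\Phi\) is smooth off the diagonal. Along the admissible pair given by the hypothesis,
\[
  -D\Phi=\tr J(V_1+V_2)\ge\psi(x)>\phi(x)\ge N(V_1)+N(V_2).
\]
Let \(\Xc\) be the family of smooth fields whose local flows preserve all cells. By Proposition~\ref{prop:cells}(ii), Theorem~\ref{thm:descent} applies.

We obtain sequences \(P_j\in\Cc(P)\) and \(Q_j\in\Cc(Q)\) with a common limit. The connecting arcs stay in these cells and have total length at most \((1+\varepsilon)\phi(x(P,Q))\). Concatenating them and appending the limit bounds the meeting cost. If the two cells coincide, stop instead at a large index \(j\) and join \(P_j\) to \(Q_j\) by Proposition~\ref{prop:cells}(iii), at a cost tending to zero. Finally let \(\varepsilon\to0\).
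\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:split}(i) verifies the hypothesis of Lemma~\ref{lem:criterion} on all of \(\SPD^d\) with \(\phi=N^\sharp\). This proves (A) and the upper bound in (B) for a single cell. A closed union of cells containing \(P,Q\) contains \(\overline{\Cc(P)}\cup\overline{\Cc(Q)}\), so in that case the upper bound follows from (A). The lower bound is the ambient distance. H\"older's inequality gives \(\norm{x_S}_p+\norm{x_{S^c}}_p\le2^{1-1/p}\norm x_p\).

For (C), let \(x\ge0\) and choose \(S\) attaining \(N^\sharp(x)\). Put \(P=\exp\diag(-x_S)\) and \(Q=\exp\diag(x_{S^c})\). Every point of \(\overline{\Cc(P)}\) is \(\preceq I\), and every point of \(\overline{\Cc(Q)}\) is \(\succeq I\). The paths must therefore meet at \(I\), at a cost of at least \(N(x_S)+N(x_{S^c})\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
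By Lemma~\ref{lem:variation}, the derivative of \(\frac12\dai^2\) is \(-\tr X(V_1+V_2)\). Orthogonal projection of \((X,X)\) onto the admissible pairs gives the stated negative gradient. Proposition~\ref{prop:split}(ii), with \(J=X\), gives
\[
  s^2:=\fro{V_1}^2+\fro{V_2}^2
  =2\fro X^2-\fro{\Pi_EX\Pi_E}^2-\fro{\Pi_FX\Pi_F}^2\ge\fro X^2.
\]
This is \eqref{eq:pl}.

Let \(\delta(t)=\dai(P(t),Q(t))\). If \(\delta=0\), the flow is stationary. Otherwise \(-\dot\delta=s^2/\delta\ge s\), and so
\[
  -\dot\delta\ge\delta,\qquad
  -\sqrt2\,\dot\delta\ge\fro{V_1}+\fro{V_2}.
\]
These inequalities give the decay and length bounds on every interval of existence.

If a maximal solution has finite lifetime, the length bound gives it a limit in \(\SPD^d\times\SPD^d\). This limit lies outside the current product of cells, since otherwise the solution would extend. The numbers of positive and negative eigenvalues cannot increase in a limit, so at least one residual has lost rank. This bounds the number of restarts. After the last restart the solution exists for all time. The two trajectories converge by the length bound, and their limits agree by the decay bound.
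\end{proof}

\section{Proofs for the Rank Strata}
\label{app:strata}

\begin{proof}[Proof of Theorem~\ref{thm:strata}]
The upper bound is Theorem~\ref{thm:main}(B). The statement about completion follows from it because \(\SPD^d\) is complete.

For the lower bounds, use a congruence to take \(P_0=I\). If \(d_\infty(P,M)=s\), then \(e^{-s}P\preceq M\preceq e^sP\). Each ordered log-eigenvalue is therefore \(1\)-Lipschitz for \(d_\infty\), and hence for \(d_p\).

\emph{The rank-bounded set.} Let \(t>0\). Let \(z\in\R^{d-2}\) have \(m-1\) entries equal to \(t\) and all others zero. Put
\[
  P=\exp\diag(-t,0,z),\qquad Q=\exp\diag(0,t,z).
\]
Then \(d_p(P,Q)=2^{1/p}t\). The two residuals have rank \(m\) and different inertias. Every connecting path in \(\Zc_m(I)\) thus passes through a point \(M\) with \(\rank(M-I)<m\). Each of \(P,Q\) has \(m\) log-eigenvalues of modulus \(t\), while \(M\) has fewer than \(m\) nonzero log-eigenvalues. Hence \(M\) is at distance at least \(t\) from both. The path has length at least \(2t=2^{1-1/p}d_p(P,Q)\).

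\emph{A single cell.} Inversion exchanges \(k\) and \(l\), so assume \(k\ge1\). Let \(z\in\R^{d-2}\) have \(k-1\) entries \(10t\), \(l\) entries \(-t\), and \(d-m-1\) zeros. Put
\[
  P=\exp\diag(t,0,z),\qquad Q=\exp\diag(0,t,z).
\]
Again \(d_p(P,Q)=2^{1/p}t\). Consider a connecting path \(M(s)\) in \(\Cc_{k,l}\) of length \(\ell\le2t\), with log-eigenvalues \(y_1\ge\cdots\ge y_d\). Along it, \(0<y_k\le3t\) and \(y_{k+1}=0\). If \(k>1\), then also \(y_{k-1}\ge8t\). Let \(h\in(0,t]\) be the minimum of \(y_k\). Then \(y_k\) is separated from the other log-eigenvalues by at least \(h\), and \(\ell\ge2(t-h)\).

Let \(u\) be a continuous unit eigenvector for \(e^{y_k}\), and let \(V=M^{-1/2}\dot MM^{-1/2}\). Differentiate the eigenvalue equation and pair it with another member \(u_j\) of an orthonormal eigenbasis. Almost everywhere,
\[
  u_j^\top\dot u=\frac{u_j^\top\dot Mu}{e^{y_k}-e^{y_j}}
  =\frac{u_j^\top Vu}{2\sinh((y_k-y_j)/2)}.
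\]
Thus \(2\sinh(h/2)\norm{\dot u}\le\norm V_{\mathrm{op}}\). The initial and final values of \(u\) are orthogonal, so \(\pi\sinh(h/2)\le\ell\le2t\). It follows that \(h=O(\log t)\) and \(\ell\ge2t-O(\log t)\). Letting \(t\to\infty\) proves \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Apply Theorem~\ref{thm:main}(B) with \(A=R=I\) to \(P=I+\varepsilon Y_1\) and \(Q=I+\varepsilon Y_2\). Since
\[
  \log(P^{-1/2}QP^{-1/2})=\varepsilon(Y_2-Y_1)+O(\varepsilon^2),
\]
there is a connecting path \(M(s)\in I+Z\) of length at most \(\varepsilon N^\sharp(Y_2-Y_1)+O(\varepsilon^2)\). It stays within \(O(\varepsilon)\) of \(I\), where \(N(\dot M)\le(1+O(\varepsilon))\norm{\dot M}_{M,N}\). The rescaled path \((M(s)-I)/\varepsilon\) lies in \(Z\) and has flat length at most \(N^\sharp(Y_2-Y_1)+O(\varepsilon)\). Let \(\varepsilon\to0\).

For optimality take \(Y_1=\diag(-1,0,z)\) and \(Y_2=\diag(0,1,z)\), where \(z\) has \(m-1\) ones and otherwise zeros. A connecting path of rank at most \(m\) must pass through a matrix of smaller rank. That matrix is at operator-norm distance at least \(1\) from both endpoints. So the length is at least \(2\), while \(\norm{Y_2-Y_1}_p=2^{1/p}\).
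\end{proof}

\section{Proofs for Fibers and Gaussian Families}
\label{app:fibers}

\paragraph{The two-dimensional fiber.}
Parameterize \(\{P\in\SPD^2:P_{11}=1\}\) by \(P=LL^\top\), where
\begin{equation}
  L=\begin{pmatrix}1&0\\\mu&e^{y/2}\end{pmatrix},\qquad
  L^{-1}\dot PL^{-\top}=\begin{pmatrix}0&e^{-y/2}\dot\mu\\e^{-y/2}\dot\mu&\dot y\end{pmatrix}.
  \label{eq:2d}
\end{equation}
With \(\sigma=e^{y/2}\), the AIRM line element is \(4(\dot\sigma^2+\dot\mu^2/2)/\sigma^2\). This is a hyperbolic half-plane. The intrinsic distance \(D\) from \(I\) to \(P\) satisfies
\[
  \cosh\frac D2=\frac{1+\sigma^2+\mu^2/2}{2\sigma}.
\]
If \(P\) has eigenvalues \(e^a\ge e^{-b}\), then \(\sigma=e^{(a-b)/2}\) and \(1+\sigma^2+\mu^2=e^a+e^{-b}\). Therefore
\begin{equation}
  \cosh\frac D2=\frac12\left(\cosh\frac{a-b}2+\cosh\frac{a+b}2\right),
  \qquad\text{so}\qquad D=\rho(a,b).
  \label{eq:2d-distance}
\end{equation}

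\begin{proof}[Proof of Theorem~\ref{thm:fiber}]
The upper bound in \eqref{eq:sharp} is Theorem~\ref{thm:main}(B). For the lower bound, use a congruence to take \(\Fc\) to be the set of matrices with leading block \(I_m\). Let \(P=I\). Let \(Q\) agree with \(I\) except in its principal submatrix on the indices \(1,d\), which has coordinates \(y=0\) and \(\mu=2\sinh(t/2)\) in \eqref{eq:2d}. Then \(x(P,Q)=(t,0,\ldots,0,-t)\).

Passing to this principal submatrix maps \(\Fc\) into the two-dimensional fiber. It does not increase length, because it replaces the whitened velocity \(V\) by \(C^\top VC\) for some \(C\) with \(C^\top C=I_2\). By \eqref{eq:2d}, the speed is at least \(\max\{|\dot y|,e^{-y/2}|\dot\mu|\}\). A connecting path of length \(\ell\le2t\), with \(h=\max y\), thus satisfies
\[
  2\sinh(t/2)\le e^{h/2}\ell,\qquad \ell\ge2h.
\]
Hence \(\ell\ge2t-O(\log t)\), which proves \eqref{eq:sharp}.

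For \eqref{eq:2m}, we apply Lemma~\ref{lem:criterion} with \(Z=\Fc\), \(N=\ell_2\), and the symmetric gauge
\[
  \phi(x)=\Bigl(2\sum_{i\le2m}(x_i^*)^2+\sum_{i>2m}(x_i^*)^2\Bigr)^{1/2}.
\]
Let \(J\) be aligned with \(X\). Put \(J_1=J-\Pi_EJ\Pi_E\), \(J_2=J-\Pi_FJ\Pi_F\), and \(s=\max\{\fro{J_1},\fro{J_2}\}\). Since \(\dim E=\dim F=m\), Proposition~\ref{prop:split}(ii) gives
\[
  s^2\ge\frac12\sum_{i\le2m}(g_i^*)^2+\sum_{i>2m}(g_i^*)^2.
\]
By the rearrangement and Cauchy--Schwarz inequalities, \(\tr JX\le\sum_ig_i^*x_i^*\le s\,\phi(x)\). If \(s=0\), take both velocities to be zero. Otherwise choose \(j\) with \(\fro{J_j}=s\), put \(V_j=\phi(x)J_j/s\), and let the other velocity be zero. This pair is admissible, its total speed is \(\phi(x)\), and \(\tr J(V_1+V_2)=s\,\phi(x)\ge\tr JX\).
\end{proof}

For the rest of this appendix, \(m=1\). For \(P,Q\in\Fc\), write \(a=x_1\), \(b=-x_d\), and
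\[
  \Phi(P,Q)=\sqrt{\norm x_2^2+\kappa(a,b)},\qquad
  \kappa(a,b)=\rho(a,b)^2-a^2-b^2.
\]
Thus \(\Phi^2\) is the right side of \eqref{eq:exact}. The function \(\Phi\) is continuous and vanishes only on the diagonal. It need not be differentiable when an extreme eigenvalue is repeated.

\begin{lemma}[Unit slope of the extremal potential]
\label{lem:unit}
For distinct \(P,Q\in\Fc\), there is an admissible pair with \(\fro{V_1}+\fro{V_2}\le1\) along which the right derivative of \(\Phi\) is at most \(-1\).
\end{lemma}

\begin{proof}
The vectors \(u=L^\top A/\sqrt R\) and \(v=e^{X/2}u\) are unit vectors spanning \(E\) and \(F\). With \(w_i=u_i^2\),
\begin{equation}
  \sum_iw_i=\sum_iw_ie^{x_i}=1.
  \label{eq:moments}
\end{equation}
If \(ab=0\), the \(x_i\) all have one sign, and \eqref{eq:moments} forces \(Xu=0\). The ambient geodesic then stays in \(\Fc\). Along it, \(\Phi\) equals the ambient distance to \(Q\) and decreases at unit rate. Assume from now on that \(a,b>0\).

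\emph{Step 1: scalar identities.} Abbreviate \(s_t=\sinh(t/2)\) and \(c_t=\cosh(t/2)\). By \eqref{eq:rho}, the partial derivatives of \(\rho\) satisfy
\[
  \rho_1=\frac{s_ac_b}{s_\rho},\qquad
  \rho_2=\frac{c_as_b}{s_\rho},\qquad
  \rho_1^2+\rho_2^2-1=\frac{s_a^2s_b^2}{s_\rho^2}.
\]
Define
\[
  \alpha=\rho\rho_1-a,\qquad \beta=\rho\rho_2-b,\qquad
  \gamma=2a\alpha+2b\beta-\kappa,\qquad \nu=\frac{\rho s_as_b}{s_\rho}>0.
\]
We have \(\rho\ge a\) and \(\rho_1=\tanh(a/2)/\tanh(\rho/2)\). Since \(t/\tanh(t/2)\) is increasing, \(\alpha\ge0\). Likewise \(\beta\ge0\). The partial derivatives of \(\kappa\) are \(2\alpha\) and \(2\beta\), and \(\kappa(0,b)=0\), so \(\kappa\ge0\).

The function \(t\mapsto\rho(ta,tb)\) is the distance between two constant-speed geodesics in a hyperbolic plane. It is therefore convex. It vanishes at \(t=0\), so
\begin{equation}
  a\rho_1+b\rho_2\ge\rho.
  \label{eq:euler}
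\end{equation}
Substituting the definitions and using \eqref{eq:euler}, we obtain
\begin{equation}
  \gamma\ge\kappa\ge0,\qquad
  \gamma+\alpha^2+\beta^2=\nu^2,\qquad
  \rho(\rho_1\alpha+\rho_2\beta)\le\nu^2.
  \label{eq:scalars}
\end{equation}

\emph{Step 2: reduction to normal components.} Let \(\Omega_+\) and \(\Omega_-\) range over the positive semidefinite matrices of trace one supported on the eigenspaces of \(X\) for \(a\) and \(-b\), respectively. Put \(V=V_1+V_2\). First-order perturbation of the extreme eigenvalues of \eqref{eq:T} gives the right derivatives
\[
  a'=-\min_{\Omega_+}\tr\Omega_+V,\qquad b'=\max_{\Omega_-}\tr\Omega_-V.
\]
Since \(\alpha,\beta\ge0\),
\[
  -\Phi\Phi'=\min_{\Omega_\pm}\tr HV,\qquad H=X+\alpha\Omega_+-\beta\Omega_-.
\]
For fixed \(H\), the maximum of \(\tr HV\) over admissible pairs of total speed at most one is
\[
  \max\Bigl\{\sqrt{\fro H^2-(u^\top Hu)^2},\ \sqrt{\fro H^2-(v^\top Hv)^2}\Bigr\}.
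\]
Both the matrices \(H\) and the pairs range over compact convex sets. By the minimax theorem, it suffices to show that this maximum is at least \(\Phi\) for every \(H\). Put \(\pi_\pm=\fro{\Omega_\pm}\le1\) and
\[
  \omega=\sqrt{\gamma+\alpha^2\pi_+^2+\beta^2\pi_-^2},
  \qquad\text{so that}\qquad \fro H^2-\Phi^2=\omega^2.
\]
We must show that \(|u^\top Hu|\le\omega\) or \(|v^\top Hv|\le\omega\).

Jensen's inequality and \eqref{eq:moments} give \(u^\top Xu\le0\le v^\top Xv\). Hence \(u^\top Hu\le\alpha\pi_+\le\omega\) and \(v^\top Hv\ge-\beta\pi_-\ge-\omega\). It remains to exclude that both \(-u^\top Hu\) and \(v^\top Hv\) exceed \(\omega\). We do this by finding \(\theta\in[0,1]\) with
\begin{equation}
  \Theta:=(1-\theta)v^\top Hv-\theta\,u^\top Hu\le\omega.
  \label{eq:goal}
\end{equation}

\emph{Step 3: comparison with two points.} The weights
\[
  w_+=\frac{e^{-a/2}s_b}{s_{a+b}},\qquad w_-=\frac{e^{b/2}s_a}{s_{a+b}}
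\]
satisfy \(w_++w_-=w_+e^a+w_-e^{-b}=1\). A convex function \(f\) on \([e^{-b},e^a]\) lies below its chord, so \eqref{eq:moments} gives
\begin{equation}
  \sum_iw_if(e^{x_i})\le w_+f(e^a)+w_-f(e^{-b}).
  \label{eq:chord}
\end{equation}
Take \(f\) to be one at an endpoint and zero elsewhere. This bounds the total weight on each extreme eigenspace, and gives \(u^\top\Omega_\pm u\le\pi_\pm w_\pm\).

Write \(\theta=(1+\zeta)/2\), and put
\begin{align*}
  k_+&=w_+\bigl((1-\theta)e^a-\theta\bigr)=\frac{s_b(s_a-\zeta c_a)}{s_{a+b}},\\
  k_-&=w_-\bigl(\theta-(1-\theta)e^{-b}\bigr)=\frac{s_a(s_b+\zeta c_b)}{s_{a+b}}.
\end{align*}
For every \(\zeta\), the addition formula for \(\sinh\) gives
\begin{equation}
  (a+\alpha)k_++(b+\beta)k_-=\rho(\rho_1k_++\rho_2k_-)=\nu.
  \label{eq:line}
\end{equation}
As \(\zeta\) runs through \([-s_b/c_b,\,s_a/c_a]\subset(-1,1)\), the point \((k_+,k_-)\) covers the whole part of the line \eqref{eq:line} in the nonnegative quadrant. By the last inequality in \eqref{eq:scalars}, the point \((\alpha/\nu,\beta/\nu)\) lies on or below this line. We may therefore choose \(\theta\in[0,1]\) so that
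\[
  k_+\ge\alpha/\nu,\qquad k_-\ge\beta/\nu.
\]

Apply \eqref{eq:chord} to the convex function \(f(t)=(1-\theta)t\log t-\theta\log t\). The contribution of \(X\) to \(\Theta\) is then at most \(ak_++bk_-\). Since \(v=e^{X/2}u\), the contributions of \(\alpha\Omega_+\) and \(-\beta\Omega_-\) are at most \(\alpha k_+\pi_+\) and \(\beta k_-\pi_-\). By \eqref{eq:line} and \eqref{eq:scalars},
\begin{align*}
  \Theta&\le\nu-\alpha k_+(1-\pi_+)-\beta k_-(1-\pi_-)\\
  &\le\frac{\nu^2-\alpha^2(1-\pi_+)-\beta^2(1-\pi_-)}\nu
  =\frac{\gamma+\alpha^2\pi_++\beta^2\pi_-}{\sqrt{\gamma+\alpha^2+\beta^2}}
  \le\omega.
\end{align*}
The last step is the Cauchy--Schwarz inequality. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix \(P,Q\in\Fc\) and \(\varepsilon>0\). Consider the pairs \((P',Q')\in\Fc\times\Fc\) satisfying
\[
  \dai^{\Fc}(P,P')+\dai^{\Fc}(Q,Q')\le(1+\varepsilon)\bigl(\Phi(P,Q)-\Phi(P',Q')\bigr).
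\]
They form a nonempty compact set. Choose one that minimizes \(\Phi\). If \(P'\ne Q'\), move within \(\Fc\) for a short time \(t\) with the initial velocities of Lemma~\ref{lem:unit}. The left side increases by at most \(t+o(t)\), and \(\Phi\) decreases by at least \(t-o(t)\). For small \(t\) the new pair still belongs to the set, contradicting minimality. Thus \(P'=Q'\), and \(\dai^{\Fc}(P,Q)\le(1+\varepsilon)\Phi(P,Q)\). Letting \(\varepsilon\to0\) gives the upper bound.

For attainment, normalize \(\Fc=\{P_{11}=1\}\). Since \(e^{x_d}\le1\le e^{x_1}\), some \(B\in\SPD^2\) has these two eigenvalues and \(B_{11}=1\). Take
\[
  P=I,\qquad Q=B\oplus\exp\diag(x_2,\ldots,x_{d-1}).
\]
Along a connecting path \(M\) in \(\Fc\), let \(M_1\) be the leading \(2\times2\) block and \(M_2\) its Schur complement. Let \(M=LL^\top\) be the Cholesky factorization. The diagonal blocks of \(L^{-1}\dot ML^{-\top}\) are the whitened velocities of \(M_1\) and \(M_2\). Hence
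\[
  \norm{\dot M}_{M,\mathrm{AI}}^2\ge\norm{\dot M_1}_{M_1,\mathrm{AI}}^2+\norm{\dot M_2}_{M_2,\mathrm{AI}}^2.
\]
The path \(M_1\) stays in the two-dimensional fiber, so its length is at least \(\rho(x_1,-x_d)\) by \eqref{eq:2d-distance}. The path \(M_2\) has length at least \((\sum_{i=2}^{d-1}x_i^2)^{1/2}\). By Minkowski's integral inequality, \(M\) has length at least \(\Phi(P,Q)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fr}]
The first inequality compares ambient and intrinsic distance. The second, together with its attainment, is Theorem~\ref{thm:exact}. The triangle inequality in the hyperbolic plane gives \(\rho(a,b)^2\le(a+b)^2\le2(a^2+b^2)\), which proves the third. Optimality of \(\sqrt2\) is the case \(m=1\), \(p=2\) of Theorem~\ref{thm:fiber}.
\end{proof}

\end{document}
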